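# Debiased Sketch Tomography: Predicting Global Observables Without Learning the State

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that random single-qubit Pauli measurements predict arbitrary global observables of many-body states from far fewer samples than tomography requires. For the Gibbs state of an unknown finite-range Hamiltonian on $n$ qubits, we turn $\mathrm{polylog}(n/\varepsilon)$ measurement records into a random density matrix whose mean is $\varepsilon$-close to the true state in trace norm. This holds for every chain at every fixed temperature, and for lattices of any dimension at high temperature. The classical records therefore replace a quantum copy of the state. Any experiment on such states, including collective measurements, can be reproduced from them with polylogarithmic sample overhead. For well-conditioned pure matrix product states, we show that predicting a bounded observable takes $\tilde\Theta(\sqrt n/\varepsilon+1/\varepsilon^2)$ random Pauli measurements. Learning the state takes $\Omega(n)$ samples in both settings.

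**Keywords:** Classical shadow, Gibbs state, Matrix product state

## 1 Introduction

A random Pauli measurement reads each qubit of a state $\rho$ in an independent, uniformly random basis $X$, $Y$ or $Z$. We call the record of bases and outcomes a *snapshot*. The classical shadow protocol [2] predicts few-body observables from few snapshots, but its variance on a Pauli string of weight $w$ is of order $3^w$.

Tang, Chen, Khoo and Ying [1] showed that structure in $\rho$ removes this exponential cost. Their sketch tomography reconstructs a well-conditioned matrix product state (MPS) from $\tilde O(n^2/\varepsilon^2)$ snapshots, after which every observable can be predicted. They also proved that reconstruction needs $\Omega(n/\varepsilon^2)$ snapshots.

This work shows that prediction is much cheaper than reconstruction. Our main result concerns thermal states. From polylogarithmically many snapshots, and with no knowledge of the couplings, one can prepare a state that is indistinguishable from a fresh copy of $\rho$. Earlier polylogarithmic guarantees for snapshots covered extensive, quasi-local observables [5, 6]. Ours covers every bounded observable and every measurement on several copies. In particular, the exponential sample advantage that quantum memory offers for general states [4] disappears for these thermal states.

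Our second result returns to the pure states of [1]. There the cost of a global observable is $\sqrt n$ up to logarithms, and two independent runs of sketch tomography attain it.

Both results exploit the fact that the state is multilinear in its local components. Independent errors of mean zero then cancel, even when the reconstructed state is far from $\rho$. Appendix A discusses related work and the origin of the tools we use.

## 2 Procedure

We first describe the idea for a product state $\rho=\bigotimes_j\rho_j$ whose factors have eigenvalues at least $\lambda$. The classical shadow averages $\hat\rho_j$ are independent and unbiased, so $\mathbb E\bigotimes_j\hat\rho_j=\rho$. After $O(\lambda^{-2}\log(n/\varepsilon))$ snapshots, all of them are positive with probability $1-\varepsilon$. Preparing their product then gives a copy of $\rho$ up to a small error, although $\rho$ has not been learned.

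**Thermal states.** With interactions, we need local components that stay positive and normalized under statistical noise. We obtain them by deleting Hamiltonian terms at random. Let $R_U$ be the Gibbs state of a subset $U$ of the terms, multiplied by $2^n$. We prove an exact recursion

$$R_U=\sum_\Gamma K_{U,\Gamma}\,R_{U\setminus\bar\Gamma}.\tag{1}$$

Here $\Gamma$ is the cluster of surviving terms around the first term of $U$, and $\bar\Gamma$ adds its deleted boundary. The components $K_{U,\Gamma}$ play the role of the tensor components in [1]. They are positive definite, and a small change in the couplings changes them by a small *relative* amount, even for noncommuting terms.

We write each component, up to a negligible error, as a holomorphic function $f(\mu)$ of nearby few-body expectation values. We then expand around a pilot value $\mu^0$ and use a fresh batch of snapshots in each slot of each derivative:

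$$\hat K=\sum_{j=0}^{r}\frac1{j!}D^jf(\mu^0)[u_1,\dots,u_j].\tag{2}$$

The $u_i$ are independent estimates of $\mu-\mu^0$, so the bias is exponentially small in $r$. The relative bound keeps $\hat K$ positive. Distant components can share batches because correlations decay. Substituting (2) into (1) defines the output $\tilde\rho$.

**Matrix product states.** A pure state leaves no room for positive perturbations, so we use the identity $\rho^2=\rho$ instead. We run sketch tomography twice, giving separate batches to nearby tensor components, and obtain independent outputs $\tilde\rho,\tilde\rho'$. The prediction is

$$\hat o=\operatorname{Re}\frac{\operatorname{tr}[O\tilde\rho\tilde\rho']}{\operatorname{tr}[\tilde\rho\tilde\rho']}.\tag{3}$$

### 2.1 Performance guarantee

**Theorem 1** (Informal version for thermal states). *Let $\rho$ be the Gibbs state of an unknown finite-range Hamiltonian with bounded couplings on a $d$-dimensional lattice. Suppose that $d=1$ and the temperature is any positive constant, or that the temperature exceeds a constant threshold. From $O(\log^{6d+2}(n/\varepsilon))$ snapshots, one can compute a density matrix $\tilde\rho$ with*
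$$\|\mathbb E\tilde\rho-\rho\|_1\le\varepsilon.$$

The formal version is Theorem 7 in Appendix D.

**Corollary 2.** *For the states in Theorem 1, the following hold.*

1. *The output law of any quantum protocol on $T$ copies of $\rho$ can be reproduced to total variation error $\varepsilon$ from $O(T\log^{6d+2}(nT/\varepsilon))$ snapshots.*
2. *Any $M$ observables of operator norm at most one can be predicted to error $\varepsilon$, with probability $1-\delta$, from $O(\varepsilon^{-2}\log(2M/\delta)\log^{6d+2}(n/\varepsilon))$ snapshots.*

*Proof.* For the first claim, make $T$ independent runs at accuracy $\varepsilon/T$. The tensor product of their outputs has mean $(\mathbb E\tilde\rho)^{\otimes T}$, which is within $\varepsilon$ of $\rho^{\otimes T}$. For the second, average $\operatorname{tr}[O\tilde\rho]\in[-1,1]$ over independent runs at accuracy $\varepsilon/2$, and apply Hoeffding's inequality with a union bound. ∎

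**Theorem 3** (Informal version for MPS). *Let $\rho$ be a pure MPS with well-conditioned tensor components and geometrically local, well-conditioned sketches. With $O\big((\sqrt n/\varepsilon+\varepsilon^{-2})\log^2(n/\varepsilon)\big)$ snapshots, the estimator (3) predicts any observable of norm at most one to error $\varepsilon$, with probability at least $3/4$.*

The formal version is Theorem 8 in Appendix E.

### 2.2 Information-theoretical lower bound

**Proposition 4** (Informal version of the lower bound). *There is a fixed projector whose expectation in an unknown pure product state takes $\Omega(\sqrt n/\varepsilon+\varepsilon^{-2})$ snapshots to predict.*

Thus Theorem 3 is optimal up to logarithms, and Theorem 1 fails at zero temperature. The proof is in Appendix F.

## 3 Examples

Our results are theoretical, and we report no numerical experiments. We indicate how they apply to the models tested in [1].

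**1D Heisenberg and 1D transverse field Ising.** Folding a periodic chain gives an open chain whose terms span three sites. Theorem 1 therefore applies at every fixed temperature, with arbitrary bounded disorder. All $4^n$ Pauli strings can be predicted together from $\tilde O(n/\varepsilon^2)$ snapshots. Any polynomial number of them, such as the strings $\prod_{i\le k}\sigma_i^X$ of [1], takes only $\mathrm{polylog}(n/\varepsilon)/\varepsilon^2$ snapshots.

**2D Heisenberg.** The same statements hold above a fixed temperature. They extend to $\operatorname{tr}[\rho\,\mathcal U^\dagger O\,\mathcal U]$ for any known evolution $\mathcal U$, however long.

We make no claim that the ground states of these gapless models satisfy the assumption of Theorem 3 uniformly in $n$.

## 4 Conclusion

For thermal chains and high-temperature lattices, random Pauli snapshots are as informative as quantum copies, up to a polylogarithmic factor. For well-conditioned pure MPS, global prediction costs about the square root of the number of parameters. We have not optimized the exponent $6d+2$, and the constants for chains grow very rapidly as the temperature falls. Low temperatures in dimension two and higher remain open.

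## Appendix A Literature review

**Predicting observables of thermal states.** Shadow tomography [3] handles arbitrary observables through collective measurements. Single-copy protocols can be exponentially worse on general states [4]. For Gibbs states, [5, 6] predict extensive, quasi-local observables from polylogarithmically many copies. Chen and Gilyén [7] predict $M$ arbitrary observables from $O(\varepsilon^{-2}\log M)$ copies at any temperature, given controlled evolution under the Hamiltonian and block encodings of the observables. In our setting the Hamiltonian is unknown, and the measurements are single-qubit and independent of the observables.

**Learning and structure of Gibbs states.** Our pilot is the maximum-entropy estimator of [8]. Size-independent conditioning of this estimator was proved at high temperature in [9] and for chains in [10]. Lemma 4 gives the version we need, with exponential decay.

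High-temperature Gibbs states are separable [12]. Thermal chains are mixtures of MPS [13], and even mixtures of products over blocks of bounded length [14]. As statements about entanglement, these are stronger than Lemma 2(a). We additionally need the relative holomorphic dependence on the couplings in Lemma 2(c). Our proofs use Araki's estimate [11], with the commutator counting of [13]. They also use a Fortuin–Kasteleyn expansion [15], the standard inductive argument for polymer gases, and van den Berg's swapping argument [16].

**Sampling without learning.** Producing a sample from an unknown law is the theme of Bernoulli factories [18] and sample amplification [19]; see [20] for a quantum version. The classical counterpart of our product example appears in private sampling [21]. Debiasing by Taylor expansion with split samples, as in (2), is a known statistical device [22].

**Tensor network tomography.** Sketch tomography [1] builds on direct MPS tomography [23]. Formula (3) applies virtual distillation [24], whose shadow version is [25], to two independent sketches. A rate of the same shape as Theorem 3 appears in [26] for collective measurements on general pure states, with $\|O\|_F$ in place of $\sqrt n$. The lower bound uses Ingster's mixture method [27].

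## Appendix B Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_1$ for the trace norm, and $\|\cdot\|_F$ for the Frobenius norm. The symbol $\|\cdot\|_\infty$ denotes the maximum norm of a vector and the matrix norm it induces.

The normalized trace $\tau=2^{-n}\operatorname{tr}$ is multiplicative on operators with disjoint supports. For $G\succ0$, the relative norm is $\|X\|_G=\|G^{-1/2}XG^{-1/2}\|$. Hölder's inequality gives $\tau(|X|)\le\|X\|_G\,\tau(G)$. Applied to the Dyson series, it also gives, for Hermitian $H$ and arbitrary $X$,

$$\tau\big(|e^{-H-X}-e^{-H}|\big)\le(e^{\|X\|}-1)\,\tau(e^{-H}).\tag{4}$$

Positive constants $C,c$ may change from line to line. They depend only on $(d,k,\beta)$ in Appendices C and D, and only on $\kappa$ in Appendix E. We take $n\ge2$ and $0<\varepsilon\le1/2$.

## Appendix C Details for the thermal procedure

Let $V\subset\mathbb Z^d$ be a box with $n$ sites. Distances are in the maximum norm, and $V_r(x)$ is the ball of radius $r$ in $V$. The *cell* $x\in V$ is $Q_x=V\cap(x+\{0,\dots,k-1\}^d)$.

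Let $P_a$ range over the nonidentity Pauli strings supported in some cell. Assign each to one such cell $x(a)$, and put $\operatorname{dist}(a,b)=\operatorname{dist}(x(a),x(b))$. For complex couplings $z$ and $U\subseteq V$, define

$$h_x(z)=\sum_{x(a)=x}z_aP_a,\quad H_U=\sum_{x\in U}h_x,\quad Z_U=\tau(e^{-H_U}),\quad R_U=\frac{e^{-H_U}}{Z_U},\quad\rho_U=2^{-n}R_U.$$

Let $\Theta_j$ be the real box $\|\theta\|_\infty\le j\beta$. If $\|z\|_\infty\le3\beta$, then $\|h_x(z)\|\le\bar h:=3\beta4^{k^d}$.

**Assumption 1.** *The target is $\rho=\rho_V(\theta)$ for an unknown $\theta\in\Theta_1$. Either $d=1$ and $\beta>0$ is any constant (the chain case), or $\beta$ is the constant $\beta_0(d,k)$ fixed in Section C.2 (the high-temperature case).*

The inverse temperature is absorbed into $\theta$.

### C.1 Positivity of signed averages

A *weight* on cell $x$ is a finite sum $\nu=\sum_iw_i\delta_{y_i}$, where $w_i\in\mathbb C$ and the $y_i$ are operators on $Q_x$ of norm at most $J$. We require $\nu$ to be invariant under $(w_i,y_i)\mapsto(\bar w_i,y_i^\dagger)$. Its *mass* is $\sum_iw_i$, and its *spread* about $h$ is $\sum_i|w_i|\|y_i-h\|$. Given one weight per cell, set

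$$G[\nu]=\int\exp\Big(-\sum_xy_x\Big)\prod_xd\nu_x(y_x).$$

This operator is multilinear in the weights.

**Lemma 1.** *There is $\gamma=\gamma(d,k,J)>0$ with the following property. Let $h_x^0$ be Hermitian operators on $Q_x$ of norm at most $J$, and suppose that $d=1$ or that all $h^0_x$ vanish. If each $\nu_x$ has positive mass, and its spread about $h_x^0$ is at most $\gamma$ times its mass, then $G[\nu]\succ0$.*

*Proof.* Normalize all masses to one. Put $H^0=\sum_xh^0_x$ and $v_x=y_x-h_x^0$, so that $\|v_x\|\le2J$.

*Step 1: imaginary-time locality.* Let $Q_{x,\ell}$ be the set of sites within distance $k\ell$ of $Q_x$. For $|t|\le1/2$, we decompose

$$e^{tH^0}v_xe^{-tH^0}=\sum_{\ell\ge0}v_{x,\ell}(t),\qquad\|v_{x,\ell}(t)\|\le a_\ell\|v_x\|,$$

with $v_{x,\ell}(t)$ supported on $Q_{x,\ell}$. If $H^0=0$, only $\ell=0$ occurs and $a_0=1$.

If $d=1$, expand in nested commutators. A term vanishes unless each new cell meets the interval covered so far. Let $v_{x,\ell}$ collect the terms in which exactly $\ell$ cells enlarge that interval. An enlarging step has at most $2k$ choices, and any other step has at most $k(\ell+1)$. We may therefore take

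$$a_\ell=\sum_{j\ge\ell}\frac{J^j}{j!}\binom j\ell(2k)^\ell\big(k(\ell+1)\big)^{j-\ell}=\frac{(2kJ)^\ell}{\ell!}e^{kJ(\ell+1)}.$$

In both cases $|Q_{x,\ell}|\le k^d(2\ell+1)$ whenever $a_\ell\neq0$. The sum $a=\sum_\ell a_\ell(48d)^{k^d(2\ell+1)}$ is finite. Set $\gamma=1/(ae^{2Ja})$.

*Step 2: polymer expansion.* The Dyson series reads

$$e^{H^0/2}e^{-\sum_x y_x}e^{H^0/2}=\sum_{j\ge0}(-1)^j\sum_{(x_i,\ell_i)_{i\le j}}\ \int_{\frac12\ge t_1\ge\dots\ge t_j\ge-\frac12}v_{x_1,\ell_1}(t_1)\cdots v_{x_j,\ell_j}(t_j)\,dt.$$

Split each word into components according to the overlap of the boxes $Q_{x_i,\ell_i}$. Different components commute, and summing over their interleavings factorizes the integral. Hence the series equals $\sum_{\mathcal X}\prod_{X\in\mathcal X}w_X$. Here $\mathcal X$ runs over families of disjoint, nonempty, connected sets of sites, and $w_X$ sums the one-component words whose boxes have union $X$.

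The operator $w_X$ is supported on $X$ and depends only on the $y_x$ with $x\in X$. Integration against the weights thus replaces each $w_X$ by its own integral $\bar w_X$. This integral is Hermitian, because taking adjoints reverses the word and substitutes $t\mapsto-t$ and $y\mapsto y^\dagger$.

A cell used $j\ge1$ times contributes $\int\|v_x\|^j\,d|\nu_x|\le\gamma(2J)^{j-1}$. An unused cell contributes its mass, which is one. Since $|X|\le\sum_i|Q_{x_i,\ell_i}|$, we obtain

$$(48d)^{|X|}\|\bar w_X\|\le\prod_{x\in X}\Big(1+\gamma\sum_{j\ge1}\frac{(2J)^{j-1}a^j}{j!}\Big)\le2^{|X|}.$$

At most $(2ed)^L$ connected sets of size $L$ contain a given site $x$. Consequently

$$\sum_{X\ni x}2^{|X|-1}\|\bar w_X\|\le\frac12\sum_{L\ge1}(e/6)^L\le\frac12.\tag{5}$$

*Step 3: induction.* Let $M_\Lambda=\sum_{\mathcal X}\prod_{X\in\mathcal X}\bar w_X$, restricted to families inside $\Lambda\subseteq V$, with $M_\emptyset=I$. We show by induction on $|\Lambda|$ that $M_\Lambda\succeq\frac12M_{\Lambda\setminus x}\succ0$ for all $x\in\Lambda$. We have

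$$M_\Lambda=M_{\Lambda\setminus x}+\sum_{x\in X\subseteq\Lambda}\bar w_XM_{\Lambda\setminus X}.$$

The two factors in each summand have disjoint supports. By induction, $0\prec M_{\Lambda\setminus X}\preceq2^{|X|-1}M_{\Lambda\setminus x}$, so (5) proves the claim. Finally, $G[\nu]=e^{-H^0/2}M_Ve^{-H^0/2}\succ0$. ∎

### C.2 Cluster representation of $\rho$

We fix a constant $q\in(0,1)$ as follows.

- In the chain case, take $J=\bar h$ and solve $q\bar h=\gamma(1-q)/2$.
- In the high-temperature case, take $J=1$ and choose $q$ with $(2k)^d(1-q^4)\le1/2$. Then choose $\beta_0$ so that $\bar h\le\min\{1,\gamma(1-q)/2\}$.

For a set $\omega\subseteq V$ of *open* cells, let

$$G_\omega(z)=\sum_{S\subseteq\omega}(-q)^{|\omega\setminus S|}e^{-H_S(z)}.$$

This is the integral $G[\nu]$ with $\nu_x=\delta_{h_x(z)}-q\delta_0$ on open cells and $\nu_x=\delta_0$ on the other, *closed*, cells. Multilinearity gives

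$$e^{-H_U}=\sum_{\omega\subseteq U}q^{|U\setminus\omega|}G_\omega.\tag{6}$$

The *clusters* of $\omega$ are its connected components under overlap of cells. We have $G_\omega=\prod_\Gamma G_\Gamma$ over these clusters, and the factors have disjoint supports.

**Lemma 2.** *Let $\theta\in\Theta_3$ and write $G_\omega=G_\omega(\theta)$.*

*(a) $G_\omega\succ0$.*

*(b) If $x\notin\omega$, then $G_\omega\succeq q(G_{\omega\cup x}+qG_\omega)$.*

*(c) If $\theta\in\Theta_2$ and $z$ is complex with $\|z-\theta\|_\infty\le\beta$, then*
$$\|G_\omega(z)-G_\omega\|_{G_\omega}\le(1+C\|z-\theta\|_\infty)^{|\omega|}-1.$$

*Proof.* In the chain case, take $h_x^0=h_x(\theta)$ on open cells and zero elsewhere. In the high-temperature case, take $h_x^0=0$. The weight $\nu_x$ of an open cell has mass $1-q$ and spread at most $\gamma(1-q)/2$, so Lemma 1 gives (a). For (b), give the closed cell $x$ the weight $\delta_0-q\delta_{h_x(\theta)}$, which obeys the same bounds.

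For (c), write $\delta_{h_x(z)}-\delta_{h_x(\theta)}=\lambda_x^1+i\lambda_x^2$, where

$$\lambda_x^1=\tfrac12\big(\delta_{h_x(z)}+\delta_{h_x(z)^\dagger}\big)-\delta_{h_x(\theta)},\qquad\lambda_x^2=\tfrac1{2i}\big(\delta_{h_x(z)}-\delta_{h_x(z)^\dagger}\big).$$

Both are weights of mass zero and spread at most $4\bar h$. Put $\alpha=\gamma(1-q)/(16\bar h)$. For any signs $t_x^1,t_x^2$, Lemma 1 applies with $\nu_x+\alpha t_x^1\lambda_x^1+\alpha t_x^2\lambda_x^2$ on the open cells. The resulting operators are positive, and their average over the signs is $G_\omega$. Every Fourier coefficient in the signs therefore lies between $-G_\omega$ and $G_\omega$.

For $S\subseteq\omega$, let $D_S(z)$ be the integral with $\lambda_x^1+i\lambda_x^2$ on $S$ and $\nu_x$ elsewhere. It is a sum of $2^{|S|}$ such coefficients, each multiplied by $\alpha^{-|S|}$ and a phase. Hence $\|D_S(z)\|_{G_\omega}\le(2/\alpha)^{|S|}$.

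The function $D_S$ is holomorphic. It vanishes whenever $h_x(z)=h_x(\theta)$ for some $x\in S$, so it vanishes to order $|S|$ at $\theta$. Schwarz's lemma improves the bound to $(2\|z-\theta\|_\infty/(\alpha\beta))^{|S|}$. Summing over nonempty $S$ proves (c). ∎

By (6) and Lemma 2(a), $\rho_U$ is a mixture of the states $G_\omega/\operatorname{tr}G_\omega$, with probabilities

$$\pi_U(\omega)=q^{|U\setminus\omega|}\tau(G_\omega)/Z_U.$$

Lemma 2(b) gives

$$\pi_U(x\text{ is closed}\mid\text{all other cells})\ge q^2.\tag{7}$$

We now define the components. Fix an order on $V$, and let $x$ be the first cell of a nonempty set $U$. Let $\Gamma$ range over the empty set and the connected subsets of $U$ containing $x$. Let $\bar\Gamma$ consist of $x$ and all cells of $U$ that overlap a cell of $\Gamma$. Put

$$K_{U,\Gamma}(z)=q^{|\bar\Gamma\setminus\Gamma|}\,G_\Gamma(z)\,\frac{Z_{U\setminus\bar\Gamma}(z)}{Z_U(z)}.$$

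Grouping (6) by the cluster of $x$ proves (1). Taking traces gives

$$\sum_\Gamma\tau(K_{U,\Gamma}(z))=1\quad\text{whenever }Z_U(z)\ne0.\tag{8}$$

For couplings in $\Theta_3$, the number $\tau(K_{U,\Gamma})$ is the probability that the cluster of $x$ is $\Gamma$. For $\theta\in\Theta_2$ and $|U|\|z-\theta\|_\infty\le c$, Lemma 2(c) and (4) show that $K_{U,\Gamma}$ is holomorphic and that

$$\|K_{U,\Gamma}(z)-K_{U,\Gamma}(\theta)\|_{K_{U,\Gamma}(\theta)}\le C|U|\,\|z-\theta\|_\infty.\tag{9}$$

### C.3 Debiased algorithm

Set

$$r=\lceil C_1\log(n/\varepsilon)\rceil,\qquad\varrho=c_1r^{-2d},\qquad\eta=c_2\varrho,\qquad s=\lceil r/\eta^2\rceil.$$

We choose $c_1$ small, then $c_2$ small, then $C_1$ large. Define the expectation values and their local approximations by

$$m_a(z)=\operatorname{tr}[P_a\rho_V(z)],\qquad m_a^r(z)=\operatorname{tr}[P_a\rho_{V_r(x(a))}(z)].$$

For a string $P_a$ of weight $w$, the single-snapshot estimate is $3^w$ times the product of the outcomes on its support if the bases match, and zero otherwise. It is unbiased and bounded by $3^{k^d}$. A *batch* consists of $s$ snapshots, and $\hat\mu$ denotes its vector of averages.

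**Algorithm 1.**

1. From one batch, compute the pilot $\theta^0=\arg\min_{z\in\Theta_2}\{\log Z_V(z)+z\cdot\hat\mu\}$. Put $\mu^0=m^r(\theta^0)$.
2. Form $B$ from $(-Dm^r(\theta^0))^{-1}$ by zeroing the entries with $\operatorname{dist}(a,b)>r$. Let $\Phi(\mu)$ be the $r$-th iterate of $z\mapsto z+B(m^r(z)-\mu)$, started at $\theta^0$.
3. Color each cell by its coordinates modulo $10r^2$. For each color, take $r$ new batches. Let $u_i$ be $\hat\mu-\mu^0$ from the $i$-th batch, with every coordinate clipped to $[-\varrho/6,\varrho/6]$.
4. For a set $U$ with first cell $x$, put $U^\circ=U\cap V_r(x)$. For $\Gamma\subseteq U^\circ$, define $\hat K_{U,\Gamma}$ by (2), using $f(\mu)=K_{U^\circ,\Gamma}(\Phi(\mu))$ and the $u_i$ of the color of $x$. For other $\Gamma$, set $\hat K_{U,\Gamma}=0$.
5. Define $\hat R_\emptyset=I$ and $\hat R_U=\sum_\Gamma\hat K_{U,\Gamma}\hat R_{U\setminus\bar\Gamma}$, with $\bar\Gamma$ taken in $U$. The output is $\tilde\rho=2^{-n}\hat R_V$.

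The number of snapshots is at most $s(1+r(10r^2)^d)=O(r^{6d+2})$.

## Appendix D Proof of the upper bound for thermal states

Section D.1 derives locality and conditioning from (7). Sections D.2 and D.3 control the couplings and the components. Section D.4 gives the global bound.

We call a quantity *negligible* if it is at most $Cn^Ce^{-r/C}$, with $C$ independent of $C_1$. This property survives multiplication by fixed powers of $n$ and $r$. For large $C_1$, a negligible quantity is smaller than both $\varepsilon$ and $\eta$.

### D.1 Locality and conditioning

**Lemma 3.** *Let $W\subseteq V$ and $\theta,\theta'\in\Theta_3$. Suppose that $(U,\theta)$ and $(U',\theta')$ have the same cells and couplings within distance $\ell$ of $W$. Then the two laws of the clusters meeting $W$ differ by at most $C|W|e^{-\ell/C}$ in total variation. The same bound holds in trace norm for the reduced states of $\rho_U(\theta)$ and $\rho_{U'}(\theta')$ on $W$.*

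*Proof.* Draw $\omega$ and $\omega'$ independently from the two laws. By (7), each cell is closed in both with conditional probability at least $q^4$. Let $D$ be the union of the clusters of $\omega\cup\omega'$ that meet $W$. Call the pair good if every cell label in $D$ lies within distance $\ell$ of $W$.

In a chain, a run of $k$ consecutive cells closed in both configurations stops a cluster. On each side of a site, either the chain ends within distance $\ell$, or there are at least $\lfloor\ell/k\rfloor-1$ disjoint candidate runs. Each is closed with conditional probability at least $q^{4k}$.

At high temperature, a bad pair contains a self-avoiding path of $\lceil\ell/k\rceil$ overlapping cells of $\omega\cup\omega'$ starting at $W$. This has probability at most $k^d|W|\big((2k)^d(1-q^4)\big)^{\ell/k}$. In both cases, the pair is bad with probability at most $C|W|e^{-\ell/C}$.

On good pairs, exchange $\omega\cap D$ with $\omega'\cap D$. This involution preserves $\omega\cup\omega'$. It also preserves probability, because the laws factorize over clusters and the factors agree inside $D$. It exchanges the clusters meeting $W$, and these determine the reduced state of $G_\omega/\operatorname{tr}G_\omega$ on $W$. The good pairs therefore contribute equally to the two laws and to the two reduced states. ∎

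**Lemma 4.** *For $\theta\in\Theta_2$, the matrix $A=-Dm(\theta)=\nabla^2\log Z_V(\theta)$ satisfies*
$$A\succeq cI,\qquad|A_{ab}|+|(A^{-1})_{ab}|\le Ce^{-\operatorname{dist}(a,b)/C}.$$
*Moreover, $\|m(\theta)-m^r(\theta)\|_\infty$ and $\|Dm(\theta)-Dm^r(\theta)\|_\infty$ are negligible.*

*Proof.* Write $\langle X,Y\rangle_\sigma=\int_0^1\operatorname{tr}[\sigma^tX^\dagger\sigma^{1-t}Y]\,dt$. For real $v$ and $O=\sum_av_a(P_a-m_a(\theta))$, Duhamel's formula gives $v^\top Av=\langle O,O\rangle_{\rho_V(\theta)}$.

Lieb's theorem [17] states that $\sigma\mapsto\operatorname{tr}[\sigma^tO\sigma^{1-t}O]$ is concave on positive operators for $0\le t\le1$. Hence $v^\top Av\ge\mathbb E\langle O,O\rangle_{\sigma_\omega}$, where $\sigma_\omega=G_\omega/\operatorname{tr}G_\omega$ and $\omega\sim\pi_V$.

Call $a$ free if all cells within distance $2k$ of $x(a)$ are closed. By (7), this has probability at least $q^{2(4k+1)^d}$. In that event, every site of a cell overlapping $Q_{x(a)}$ is a maximally mixed tensor factor of $\sigma_\omega$. Thus $P_a$ commutes with $\sigma_\omega$, and

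$$\langle P_a,I\rangle_{\sigma_\omega}=0,\qquad\langle P_a,P_b\rangle_{\sigma_\omega}=\delta_{ab}\quad\text{for all }b.$$

Bessel's inequality gives $\langle O,O\rangle_{\sigma_\omega}\ge\sum_{a\text{ free}}v_a^2$. Taking expectations proves $A\succeq cI$.

Next, vary only $\theta_b$, by at most $\beta$. By Lemma 3, $m_a$ changes by at most $Ce^{-\operatorname{dist}(a,b)/C}$, and $|m_a-m_a^r|\le Ce^{-r/C}$ throughout. By (4) and Cauchy's estimate, the second derivatives of $m_a$ and $m_a^r$ in $\theta_b$ are bounded by $C$. A function with oscillation $\xi\le C$ and bounded second derivative on a fixed interval has first derivative $O(\sqrt\xi)$. This proves the bounds on $A_{ab}$ and on $m-m^r$ and its derivative.

For the inverse we use the Combes–Thomas argument. Fix $b$ and let $E=\operatorname{diag}(e^{\alpha\operatorname{dist}(a,b)})_a$. For a small constant $\alpha$, the absolute row and column sums of $EAE^{-1}-A$ are at most half the lower bound on $A$. Hence $\|EA^{-1}E^{-1}\|\le C$, and its $(a,b)$ entry gives the claim. ∎

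### D.2 Error bound on the couplings

By Hoeffding's inequality, a batch satisfies $\|\hat\mu-m(\theta)\|_\infty\le\eta$ except with negligible probability. Suppose the pilot batch does, and solve

$$\dot\theta_t=-A(\theta_t)^{-1}(\hat\mu-m(\theta)),\qquad\theta_{t=0}=\theta.$$

By Lemma 4, the speed in the maximum norm is at most $C\eta<\beta$. The path therefore stays in $\Theta_2$ until $t=1$, where $m(\theta_{t=1})=\hat\mu$. By strict convexity, this endpoint is the pilot. Thus

$$\|\theta^0-\theta\|_\infty\le C\eta,\qquad\|\mu^0-m(\theta)\|_\infty\le C\eta.\tag{10}$$

We call a pilot *good* if it satisfies (10).

**Proposition 5.** *For every $\theta^0\in\Theta_2$, the map $\Phi$ is holomorphic on $\mathcal D=\{\mu:\|\mu-\mu^0\|_\infty\le\varrho\}$, is real on real inputs, and satisfies $\|\Phi(\mu)-\theta^0\|_\infty\le C\varrho$. Its coordinate $\Phi_a$ depends only on the $\mu_b$ with $\operatorname{dist}(a,b)\le2r^2$. If the pilot is good, then*
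$$\|\Phi(\mu)-\theta\|_\infty\le C\|\mu-m(\theta)\|_\infty+\text{negligible}.$$
*The constants $C$ do not depend on $c_1,c_2$.*

*Proof.* By Lemma 4, $B$ is well defined and differs negligibly from $A(\theta^0)^{-1}$. Hence $\|B\|_\infty\le C_B$ for a constant $C_B\ge1$, and $\|I+B\,Dm^r(\theta^0)\|_\infty\le1/4$.

Each $m_a^r$ involves $O(r^d)$ couplings. By (4), it is holomorphic and bounded by $2$ on the polydisc of radius $cr^{-d}$ around $\theta^0$. On the polydisc of half that radius, Cauchy's estimate gives

$$\|Dm^r(z)-Dm^r(\theta^0)\|_\infty\le Cr^{2d}\|z-\theta^0\|_\infty.$$

For small $c_1$, the map in Step 2 is therefore $\frac12$-Lipschitz on the polydisc of radius $2C_B\varrho$ around $\theta^0$. For $\mu\in\mathcal D$ it moves the center by at most $C_B\varrho$, so it preserves this polydisc. Each iteration enlarges the range of dependence by at most $2r$. This proves the first assertions.

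For a good pilot and small $c_2$, the point $\theta$ lies in the polydisc. The map moves it by at most $C_B\|m^r(\theta)-\mu\|_\infty$. It follows that

$$\|\Phi(\mu)-\theta\|_\infty\le2^{-r}\|\theta^0-\theta\|_\infty+2C_B\|m^r(\theta)-\mu\|_\infty,$$

and Lemma 4 completes the proof. ∎

### D.3 Error bound on the components

**Proposition 6.** *For all measurement outcomes, $\hat K_{U,\Gamma}$ is positive semidefinite and supported on the cells of $\Gamma$, and $\sum_\Gamma\tau(\hat K_{U,\Gamma})=1$. Conditionally on a good pilot,*
$$\sum_\Gamma\tau\big(|\mathbb E\hat K_{U,\Gamma}-K_{U,\Gamma}(\theta)|\big)$$
*is negligible, uniformly in $U$.*

*Proof.* Let $K^0=f(\mu^0)=K_{U^\circ,\Gamma}(\theta^0)\succ0$. Since $|U^\circ|=O(r^d)$, Proposition 5 and (9) give $\|f(\mu)-K^0\|_{K^0}\le1/2$ on $\mathcal D$ for small $c_1$.

Apply Cauchy's formula to $f(\mu^0+\sum_{i\le j}t_iu_i)$ on the torus $|t_i|=6/j$. For $j\ge1$, it gives

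$$\frac1{j!}\big\|D^jf(\mu^0)[u_1,\dots,u_j]\big\|_{K^0}\le\frac12\,\frac{(j/6)^j}{j!}\le\frac12\Big(\frac e6\Big)^j.$$

These terms are Hermitian, and their bounds sum to less than one. Hence $\hat K_{U,\Gamma}\succeq0$. The support is inherited from $f$. Formula (2) is linear in $f$ and preserves constants, so (8) gives the normalization.

Now fix a good pilot. By (10), for small $c_2$, clipping occurs with negligible probability. Thus $\bar u=\mathbb Eu_i$ differs negligibly from $m(\theta)-\mu^0$. By independence of the batches, $\mathbb E\hat K_{U,\Gamma}$ is the degree-$r$ Taylor polynomial of $f$, evaluated at $\mu^0+\bar u$. There are three errors to bound.

1. Since $\|\bar u\|_\infty\le\varrho/6$, this polynomial differs from $f(\mu^0+\bar u)$ by at most $6^{-r}$ in $\|\cdot\|_{K^0}$.
2. By Proposition 5 and (9), $f(\mu^0+\bar u)$ differs negligibly from $K_{U^\circ,\Gamma}(\theta)$, in the norm relative to the latter.
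3. The operators $K_{U^\circ,\Gamma}(\theta)$ and $K_{U,\Gamma}(\theta)$ equal $G_\Gamma/\tau(G_\Gamma)$ times the respective probabilities of the cluster $\Gamma$. We read the former as zero if $\Gamma\not\subseteq U^\circ$. By Lemma 3 with $W=Q_x$, these probabilities differ negligibly in total variation.

The first two errors remain negligible when summed over $\Gamma$, by $\tau(|X|)\le\|X\|_G\tau(G)$ and (8). ∎

### D.4 Global error bound

**Theorem 7** (Formal version for thermal states). *Under Assumption 1, Algorithm 1 uses $O(\log^{6d+2}(n/\varepsilon))$ snapshots. Its output is always a density matrix, and $\|\mathbb E\tilde\rho-\rho\|_1\le\varepsilon$.*

*The output is a mixture of tensor products of states on $O(\log^d(n/\varepsilon))$ qubits each. For $d=1$, a member of this mixture can be sampled using $\mathrm{poly}(n/\varepsilon)$ arithmetic operations and exponentials of matrices of size $\mathrm{poly}(n/\varepsilon)$.*

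*Proof.* The factors $\hat K_{U,\Gamma}$ and $\hat R_{U\setminus\bar\Gamma}$ have disjoint supports. Proposition 6 and induction give $\hat R_U\succeq0$ and $\tau(\hat R_U)=1$. In particular, changing the law of the data by $\xi$ in total variation changes $\mathbb E\tilde\rho$ by at most $2\xi$ in trace norm. We may therefore fix a good pilot at negligible cost.

*Independence.* By Proposition 5, the components with first cell $x$ use only the batches of the color of $x$, restricted to the window $V_{3r^2+k}(x)$. Call these data $\mathcal S_x$. For large $C_1$, windows of one color are more than $2r+2k$ apart.

Delete all cells farther than $r$ from these windows. The resulting Gibbs state is a product across the windows, and by Lemma 3 its reduced state on their union is negligibly close to that of $\rho$. Hence the reduced state of $\rho$ is negligibly close to the product of its own window marginals. Summing over snapshots and colors, the joint law of $(\mathcal S_x)_{x\in V}$ is negligibly close to the product of its marginals. We pass to this product law.

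*Propagation.* The operator $\hat R_{U\setminus\bar\Gamma}$ uses only the $\mathcal S_y$ with $y\in U\setminus\bar\Gamma$, so it is independent of $\hat K_{U,\Gamma}$. Taking expectations and subtracting (1) gives

$$\mathbb E\hat R_U-R_U=\sum_\Gamma(\mathbb E\hat K_{U,\Gamma}-K_{U,\Gamma})\,\mathbb E\hat R_{U\setminus\bar\Gamma}+\sum_\Gamma K_{U,\Gamma}\,(\mathbb E\hat R_{U\setminus\bar\Gamma}-R_{U\setminus\bar\Gamma}).$$

Let $e_U=\tau(|\mathbb E\hat R_U-R_U|)$, and let $\xi$ be the bound in Proposition 6. Since the supports are disjoint,

$$e_U\le\xi+\sum_\Gamma\tau(K_{U,\Gamma})\,e_{U\setminus\bar\Gamma}.$$

By (8) and induction, $\|\mathbb E\tilde\rho-\rho\|_1=e_V\le n\xi$. All errors are negligible, so their sum is at most $\varepsilon$ for large $C_1$.

*Sampling.* Start with $U=V$. Draw $\Gamma$ with probability $\tau(\hat K_{U,\Gamma})$, prepare the normalized operator $\hat K_{U,\Gamma}$ on its cells, and continue with $U\setminus\bar\Gamma$. Leave all remaining qubits maximally mixed. This takes at most $n$ steps and produces $\tilde\rho$.

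For $d=1$, each step involves $2^{O(r)}$ matrices of size $2^{O(r)}$. The derivative in (2) is the coefficient of $t_1\cdots t_j$ in $f(\mu^0+\sum_it_iu_i)$. It is obtained by evaluating $f$ in the commutative algebra with relations $t_i^2=0$, whose dimension is at most $2^r$.

The pilot needs only to satisfy (10). By Lemma 4, its objective has bounded condition number and $m^r$ gives the gradient with negligible error. Hence $O(r)$ projected gradient steps suffice. Finally, $2^{O(r)}=\mathrm{poly}(n/\varepsilon)$. ∎

## Appendix E Proof of the upper bound for matrix product states

The notation in this appendix follows [1] and is independent of Appendices C and D.

### E.1 Assumptions

Group the chain into $m\le n$ consecutive blocks. Let $\sigma_j^i$ be the Pauli basis of block $j$, normalized in Frobenius norm. Let $u$ be the coefficient tensor of the pure state $\rho$ in this basis. It is a real unit vector.

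Suppose $u$ is a tensor train with ranks $r_j$. For $\zeta,\mu\in\{1,\dots,r_j\}$, let $L_j^\zeta$ and $R_j^\mu$ be known observables to the left and right of the cut after block $j$, with $L_0=R_m=I$. Define

$$Z_j(\zeta,\mu)=\operatorname{tr}[\rho L_j^\zeta R_j^\mu],\qquad B_j(\zeta,i,\mu)=\operatorname{tr}[\rho L_{j-1}^\zeta\sigma_j^iR_j^\mu],\qquad Z_m=1.$$

**Assumption 2.** *For a constant $\kappa\ge1$, the following hold.*

1. *Blocks have at most $\kappa$ qubits. The sketch observables have norm at most $\kappa$ and are supported within $\kappa$ blocks of their cut.*
2. *Each $Z_j$ is invertible, with $\|Z_j^{-1}\|\le\kappa$.*
3. *Each $G_j=B_jZ_j^{-1}$, viewed as a matrix with row index $i$ and the two bond indices as column index, has full column rank and singular values in $[1/\kappa,\kappa]$.*

Conditions 2 and 3 correspond to bounding the constants $c_Z,c_G,c_F$ in the upper bound of [1]. The requirement that the sketches lie near their cut is additional.

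As in [1], $u$ is the tensor train with components $G_j$. Indeed, $Z_j$ is the product of the sketched left and right factors at cut $j$. Both factors are therefore invertible, and $B_jZ_j^{-1}$ is the original component after a change of basis on the bonds.

One run uses $L$ batches of $s$ snapshots. It forms the shadow averages $\hat B_j,\hat Z_j$ from batch $j\bmod L$, and outputs the operator $\tilde\rho$ with components $\hat G_j=\hat B_j\hat Z_j^{-1}$. If an inverse or the ratio (3) is undefined, we set $\hat o=0$.

### E.2 Estimates for a well-conditioned tensor train

**Lemma 5.** *Let $u$ be a unit tensor train whose components satisfy Condition 3. Put $\gamma=\kappa^{-4}$ and $\langle X\rangle=\langle u,Xu\rangle$, and let $X_j$ act on the $j$-th index.*

*(a) On intervals separated by at least $\ell$ blocks, the reduced state of $uu^\dagger$ is within $Cm^2(1-\gamma)^\ell$ of the product of its marginals in trace norm.*

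*(b) If all $\langle X_j\rangle=0$, then $\|\sum_jX_ju\|^2\le C\sum_j\|X_j\|^2$.*

*(c) If all $\|X_j\|\le t\le\gamma/6$, then*
$$\Big|\Big\langle\bigotimes_j(I+X_j)\Big\rangle\Big|\le\exp\Big(\sum_j|\langle X_j\rangle|+6mt^2/\gamma\Big).$$

*Proof.* Let $M_j^i=G_j(\cdot,i,\cdot)^\top$. Set $S_m=1$ and $S_{j-1}=\sum_iM_j^{i\dagger}S_jM_j^i$, so that $S_0=\|u\|^2=1$. The Choi matrix of $Y\mapsto\sum_iM_j^iYM_j^{i\dagger}$ lies between $\kappa^{-2}I$ and $\kappa^2I$. Thus $0\prec S_{j-1}\preceq\kappa^2\operatorname{tr}[S_j]\,I$.

The isometries $V_j=\sum_i|i\rangle\otimes S_j^{1/2}M_j^iS_{j-1}^{-1/2}$ generate $u$ from left to right. Let $\mathcal N_j$ be the channel that applies $V_j$ and traces out the index $i$. The two bounds above show that $\mathcal N_j(Y)-\gamma\operatorname{tr}[Y]S_j/\operatorname{tr}S_j$ is completely positive. In other words, $\mathcal N_j$ resets the bond with probability $\gamma$. It therefore contracts the trace norm of traceless matrices by $1-\gamma$.

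Across a gap of $\ell$ blocks, the composed channel is within $2(1-\gamma)^\ell$ of a reset in diamond norm. Replacing every gap by a reset gives a product state. Comparing its marginals with the original ones proves (a).

Let $\Psi_j(Y)$ be the partial trace of $(X_j\otimes I)V_jYV_j^\dagger$ over $i$. Put $\omega_0=1$ and $\omega_j=\mathcal N_j(\omega_{j-1})$. Then $\|\Psi_j(Y)\|_1\le\|X_j\|\|Y\|_1$ and $\operatorname{tr}\Psi_j(\omega_{j-1})=\langle X_j\rangle$. For centered operators and $j<l$, contraction gives $|\langle X_l^\dagger X_j\rangle|\le(1-\gamma)^{l-j-1}\|X_j\|\|X_l\|$. Summing proves (b).

For (c), set $Y_0=1$ and define

$$\lambda_j=1+\operatorname{tr}\Psi_j(Y_{j-1}),\qquad Y_j=(\mathcal N_j+\Psi_j)(Y_{j-1})/\lambda_j.$$

Each $Y_j$ has trace one, and the expectation in (c) equals $\prod_j\lambda_j$. Put $\xi=6t/\gamma\le1$. If $\|Y_{j-1}-\omega_{j-1}\|_1\le\xi$, then $|\lambda_j-1|\le2t$ and

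$$\|Y_j-\omega_j\|_1\le\frac{(1-\gamma)\xi+4t}{1-2t}=\frac{\xi-2t}{1-2t}\le\xi.$$

By induction this holds for all $j$. Hence $|\lambda_j-1-\langle X_j\rangle|\le t\xi$, which proves (c). ∎

### E.3 Global error bound on observable estimation

**Theorem 8** (Formal version for MPS). *Under Assumption 2, put $\eta^2=c\min\{\varepsilon^2,\varepsilon/\sqrt n\}$, $L=\lceil C\log(n/\varepsilon)\rceil$ and $s=\lceil C\eta^{-2}\log(n/\varepsilon)\rceil$ for suitable constants. For every fixed Hermitian $O$ with $\|O\|\le1$, the estimator (3) satisfies $|\hat o-\operatorname{tr}[O\rho]|\le\varepsilon$ with probability at least $3/4$. Medians over $O(\log(2M/\delta))$ repetitions predict $M$ such observables with probability $1-\delta$.*

*Proof. Step 1: independent local errors.* Write $\rho=|\psi\rangle\langle\psi|$. Up to a unitary on each block, $u=\psi\otimes\bar\psi$, so Lemma 5(a) also applies to $\rho$. Components that share a batch use windows separated by $L-O(1)$ blocks. At a cost of $1/100$ in total variation, we may therefore treat the data of all components in both runs as independent.

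By Hoeffding's inequality, all entries of $\hat B_j,\hat Z_j$ are accurate to $\eta$ except with probability $\eta^2/(200n)$. Condition on these events. This preserves independence and costs another $1/100$. Because the shadow estimates are bounded, it creates a bias of only $O(\eta^2)$. A second-order expansion of $BZ^{-1}$ now gives

$$\|\hat G_j-G_j\|\le C\eta,\qquad\|\mathbb E\hat G_j-G_j\|\le C\eta^2.$$

By Condition 3, $\hat G_j=(I+D_j)G_j$, where $D_j=(\hat G_j-G_j)G_j^+$ acts on the physical index and $G_j^+$ is the pseudoinverse. Define $E_j$ by $I+E_j=(I+D_j)/(1+\langle D_j\rangle)$. The $E_j$ are real and independent, and for some $\eta_1=C\eta$,

$$\langle E_j\rangle=0,\qquad\|E_j\|\le\eta_1,\qquad\|\mathbb EE_j\|\le\eta_1^2.\tag{11}$$

Scalar factors cancel in (3). We may thus take the coefficient tensor of $\tilde\rho$ to be $\hat u(1)$, where

$$\hat u(z)=\bigotimes_j(I+zE_j)\,u=u+\sum_{p\ge1}z^p\hat u_p.$$

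*Step 2: a moment bound.* For a random vector $Y$, let $[Y]_4$ and $[Y]_\infty$ be the Schatten norms of the operator $g\mapsto\mathbb E[gY]$ on $L^2$. These are norms in $Y$. With $\Sigma=\mathbb EYY^\dagger$ and an independent copy $Y'$,

$$[Y]_4^4=\|\Sigma\|_F^2=\mathbb E|\langle Y,Y'\rangle|^2,\qquad[Y]_\infty^2=\sup_{\|w\|=1}\mathbb E|\langle w,Y\rangle|^2\le[Y]_4^2.$$

Let $t=t_0n^{-1/4}$, where $15t_0^2=\kappa^{-8}/6$. Put $\Lambda=t/\eta_1$, which is at least $2$ for small $c$. For $|z|=\Lambda$, set $F_j=(I+zE_j)^\dagger(I+zE_j')-I$, where primes denote the second run. By (11),

$$\|F_j\|\le3t,\qquad\|\mathbb EF_j\|\le3t^2,\qquad|\langle F_j\rangle|\le t^2,\qquad|\mathbb E\langle F_j\rangle|\le t^4.$$

Consequently $T_j=\mathbb E[(I+F_j)\otimes(I+\bar F_j)]-I$ has norm at most $15t^2$. Its expectation in $u\otimes u$ has modulus at most $3t^4$. The tensor train $u\otimes u$ satisfies Condition 3 with $\kappa^2$. Independence and Lemma 5(c) give

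$$[\hat u(z)]_4^4=\Big\langle u\otimes u,\ \bigotimes_j(I+T_j)\,(u\otimes u)\Big\rangle\le e^{Cnt^4}\le C.$$

Cauchy's formula then yields $[\hat u_p]_4\le C\Lambda^{-p}$.

The linear term $\hat u_1=\sum_jE_ju$ needs a sharper bound. For a unit vector $w$, independence gives

$$\mathbb E|\langle w,\hat u_1\rangle|^2\le\Big\|\sum_j(\mathbb EE_j)u\Big\|^2+\mathbb E\sum_j|\langle w,E_ju\rangle|^2.$$

Lemma 5(b) bounds the first term by $Cn\eta^4$. It bounds the last sum by $C\eta^2$, because that sum equals $\sup_{\|a\|=1}|\langle w,\sum_ja_jE_ju\rangle|^2$.

Put $Y=\hat u(1)-u$. Summing over $p$ and using $\Lambda^{-2}\le C\sqrt n\,\eta^2$, we obtain

$$[Y]_4^2\le C\sqrt n\,\eta^2,\qquad[Y]_\infty\le C(\eta+\sqrt n\,\eta^2).\tag{12}$$

*Step 3: the ratio.* View $Y$ and $Y'$ as Hermitian operators. Since $\rho^2=\rho$,

$$\operatorname{tr}[O\tilde\rho\tilde\rho']-\operatorname{tr}[O\rho]=\operatorname{tr}[OY\rho]+\operatorname{tr}[O\rho Y']+\operatorname{tr}[OYY'].$$

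The first two terms have $L^2$ norm at most $[Y]_\infty$, because $\|O\rho\|_F\le1$. The third is $\langle Y',\mathcal LY\rangle$, where $\mathcal L$ is left multiplication by $O$. Its second moment is $\operatorname{tr}[\Sigma\mathcal L\Sigma\mathcal L^\dagger]\le[Y]_4^4$.

By (12), the whole error has $L^2$ norm at most $C(\eta+\sqrt n\,\eta^2)\le\varepsilon/20$ for small $c$. The same bound holds with $O=I$. By Chebyshev's inequality, with probability at least $23/25$ the numerator of (3) is within $\varepsilon/4$ of $\operatorname{tr}[O\rho]$ and the denominator is within $\varepsilon/4$ of $1$. The ratio is then accurate to $\varepsilon$.

Subtracting the two costs in Step 1 leaves a success probability above $3/4$. The statement on medians follows from Hoeffding's inequality and a union bound. ∎

## Appendix F Proof of the lower bound

Pure product states satisfy Assumption 2 with $\kappa=1$ and identity sketches. Let $|v\rangle$ be the qubit state with Bloch vector $v=(1,1,1)/\sqrt3$, and let $O=(|v\rangle\langle v|)^{\otimes n}$.

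**Proposition 9** (Formal version of the lower bound). *Let $\varepsilon\le1/20$. Suppose an estimator based on $N$ snapshots predicts $\operatorname{tr}[O\rho]$ to error $\varepsilon$, with probability at least $2/3$, for every pure product state $\rho$. Then $N\ge c(\sqrt n/\varepsilon+\varepsilon^{-2})$ for an absolute constant $c>0$.*

*Proof.* Let $w=(1,-1,0)/\sqrt2$, and choose $\alpha\in(0,\pi)$ with $\sin^2(\alpha/2)=5\varepsilon/n$. Then $\alpha^2\le C\varepsilon/n$.

Under the null hypothesis, every qubit has Bloch vector $v$. Under the alternative, each qubit has Bloch vector $v\cos\alpha\pm w\sin\alpha$. The signs are independent and uniform across qubits, and are the same in all copies. The expectation of $O$ is $1$ under the null and $(1-5\varepsilon/n)^n\le1-4\varepsilon$ under every choice of signs. The estimator distinguishes the two cases, so the laws of the data have total variation distance at least $1/3$.

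Under the null, each of the six single-qubit outcomes has probability $(1\pm1/\sqrt3)/6\ge1/15$. The likelihood ratios for one qubit in one snapshot are

$$\ell_\pm=1\pm g\sin\alpha+f(\cos\alpha-1),$$

where $f$ and $g$ are bounded and have null mean zero. For signs $b,b'$, put $x_{bb'}=\mathbb E[\ell_b\ell_{b'}]-1$. Then $|x_{bb'}|\le C\alpha^2$. Its average over the four pairs of signs is $(1-\cos\alpha)^2\,\mathbb Ef^2\le C\alpha^4$.

Suppose $N\le c\sqrt n/\varepsilon$ with $c$ small. Then $N|x_{bb'}|\le1$, and $(1+x)^N\le1+Nx+N^2x^2$ gives

$$1+\chi^2=\Big(\frac14\sum_{b,b'}(1+x_{bb'})^N\Big)^n\le\exp(CnN^2\alpha^4)\le\exp(Cc^2).$$

The total variation distance is at most $\frac12\sqrt{\chi^2}<1/3$, a contradiction.

For the second term, keep all qubits but one at $v$, and give the last one the Bloch vector $w\cos3\varepsilon\pm v\sin3\varepsilon$. The two expectations of $O$ differ by $\sin3\varepsilon>2\varepsilon$. The outcome probabilities of that qubit are bounded below and differ by $O(\varepsilon)$, so each snapshot contributes $O(\varepsilon^2)$ to the relative entropy. Pinsker's inequality forces $N\ge c\varepsilon^{-2}$. Combining the two bounds proves the claim. ∎
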